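# Jamming of an Active Set Descent Method is Undecidable for Linear Problems on a Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** A descent method that treats active inequalities as additional objectives bounces off the boundary of the feasible set. We show that this bouncing can carry out any computation, even when the objective is linear and the feasible set is a simplex. On one fixed problem of this kind, it is undecidable whether the method with exact active sets reaches a minimizer from a given rational point or converges to a point that is not critical. With a positive active set tolerance the method always stops, but predicting its output on a fixed problem is EXPTIME-complete. Both results hold for any number of objectives. We close with a three-dimensional example of the underlying mechanism.

## 1 Introduction

A descent method for a constrained *multiobjective optimization problem* (MOP) has to decrease several functions at once without leaving the feasible set. A simple way to do both is to add the active inequality constraints to the list of objectives. This idea goes back to Zoutendijk's feasible directions [Zou60] and was carried over to MOPs by Fliege and Svaiter [FS00]. It is Strategy 1 of Gebken, Peitz and Dellnitz [GPD17], who combine it with equality constraints. They view the method as a discontinuous dynamical system, and in their experiment it hits and leaves the boundary many times. Their convergence proof needs a tolerance $\epsilon>0$ in the definition of the active set.

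It is classical that methods without such a tolerance can *jam*, that is, converge to a point that is not critical. The standard example is due to Wolfe [Wol72] and has a nonlinear convex objective. What seems not to have been asked is whether the outcome of the bouncing can be foreseen. Can one tell whether a given starting point leads to jamming? If $\epsilon>0$, can one find the final point much faster than by following the bounces?

The closest results in optimization concern the simplex method. After work of Disser and Skutella [DS18] and of Adler, Papadimitriou and Rubinstein [APR14], Fearnley and Savani [FS15] proved that predicting the solution found by Dantzig's rule is PSPACE-complete. There the linear program has to be part of the input, since a fixed program has finitely many bases. The noncomputability results in [LBK23] are of a different kind, as they rely on real input data.

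In dynamics, undecidability is known for piecewise affine maps [Moo90, KCG94], piecewise constant vector fields [AMP95], walks in an orthant [Gam02] and planar billiards with curved walls and obstacles [MR25]. These constructions choose either the law of motion or the shape of the walls freely. Here the domain is a simplex, and every step is a positive combination of the inward normal and one fixed vector. This is a tilted version of the *slap map* [DLDG13, DGS16], which follows the normal itself.

We answer both questions in the negative, for Strategy 1 with the longest admissible step.

- For $\epsilon=0$, there is a fixed rational linear program on a simplex for which jamming is undecidable (Theorem 3.8). For the same program, it is undecidable whether the number of iterations stays bounded as $\epsilon\to0$.
- For $\epsilon>0$, there is a fixed program of the same kind for which predicting the output from the starting point and $\epsilon$ is EXPTIME-complete (Theorem 3.9). Unlike PSPACE-hardness, this rules out polynomial time prediction unconditionally.

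To our knowledge, neither type of statement was known for a descent method on linear programs. Two ingredients of the proof are standard: the encoding of a tape by two numbers in a Cantor set [Moo90, KCG94, SS95], and the use of commutators to express conditions, as in [Bar89]. The main work is to realize them with this law of motion and with linearly independent constraints.

Section 2 recalls the method. Section 3 builds the simulation and proves the two theorems. Section 4 gives a small example, and Section 5 lists open questions.

## 2 Multiobjective descent with inequality constraints

We consider problems
$$\min_{x\in\mathbb R^n}F(x)\quad\text{s.t.}\quad G(x)\le0, \tag{P}$$
where $F:\mathbb R^n\to\mathbb R^m$ and $G$ are affine with rational coefficients and the feasible set $\mathcal N$ is bounded. For $\epsilon\ge0$, the *active set* is $I_\epsilon(x)=\{j:G_j(x)\ge-\epsilon\}$. A feasible point is *Pareto critical* if no feasible direction strictly decreases all objectives. For $m=1$ these points are the minimizers.

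The direction $v$ of Strategy 1 is defined by
$$\min_{v,\beta}\ \beta+\tfrac12\|v\|^2\quad\text{s.t.}\quad\nabla F_i\,v\le\beta\ \ (1\le i\le m),\qquad\nabla G_j\,v\le\beta\ \ (j\in I_\epsilon(x)). \tag{SP1}$$
By duality, $-v$ is the shortest vector in the convex hull of the gradients that appear in (SP1), and $\beta=-\|v\|^2$ (see [FS00, GPD17]). We fix a rational number $\beta_0>0$ throughout.

> **Algorithm 1** (Strategy 1 with longest steps). Given $x_0\in\mathcal N$ and $\epsilon\ge0$, repeat for $l=0,1,\dots$:
> 1. Compute the solution $v_l$ of (SP1) at $x_l$. If $v_l=0$, stop.
> 2. Set $t_l=\max\{t\le\beta_0:x_l+tv_l\in\mathcal N\}$ and $x_{l+1}=x_l+t_lv_l$.

For affine objectives every positive step length satisfies the Armijo inequality. So for $\epsilon>0$ this is [GPD17, Algorithm 2] with the longest of the step lengths allowed there, and $\epsilon=0$ is its limiting case. All arithmetic is exact.

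**Lemma 2.1.** *Fix (P). For rational $\epsilon\in(0,1]$ and rational $x_0\in\mathcal N$, Algorithm 1 stops after $O(1/\epsilon)$ iterations. Its output can be computed in time polynomial in $1/\epsilon$ and the input length.*

*Proof.* Only finitely many directions occur. Active constraints decrease along $v_l$, so a step can only be cut short by a constraint with $G_j(x_l)<-\epsilon$. Hence $t_l$ is at least a constant times $\epsilon$, and so is the decrease of $F_1$. This bounds the number of iterations. Each iteration applies one of finitely many rational affine maps and stays in $\mathcal N$. With a common denominator, it therefore adds $O(1)$ bits to the iterate. ∎

The direction depends on how the constraints are scaled. The next lemma uses this to prescribe it.

**Lemma 2.2.** *Let $m=1$ and $F=-\langle g,\cdot\rangle$. Let $d=a+\rho g$ with $\rho>0$, $\langle d,g\rangle>0$ and $\langle d,a\rangle>0$, and put $\gamma=\langle d,g\rangle/\langle d,a\rangle$. If $-\gamma\langle a,\cdot\rangle\le0$ is the only active constraint, then $v=\langle d,g\rangle\|d\|^{-2}d$.*

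*Proof.* This vector is a positive combination of $g$ and $\gamma a$, and $\langle v,g\rangle=\langle v,\gamma a\rangle=\|v\|^2$. Taking the inner product of the combination with $v$ shows that its coefficients sum to one. So $v$ lies on the segment from $g$ to $\gamma a$ and is orthogonal to it. ∎

## 3 Computing by bouncing

We first reduce our task to the design of a motion in a polyhedral cone. We then store three numbers using eighteen walls, and add further walls that make the motion follow a program.

### 3.1 Wall systems

Let $X$ be a finite-dimensional Euclidean space with a distinguished basis whose Gram matrix is rational. A vector is *rational* if its coordinates in this basis are.

**Definition 3.1.** A *wall system* consists of a rational vector $g\in X$ and finitely many *walls* $e$, each with a rational *normal* $a_e\in X$ and a rational *weight* $\rho_e>0$. We put $d_e=a_e+\rho_eg$ and call $\langle a_e,x\rangle$ the *slack* of $e$ at $x$.

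An *orbit* with constant $\Gamma\ge1$ and *scales* $s_l>0$ is an infinite sequence $x_{l+1}=x_l+\tau_ld_{e_l}$ with $e_{l+1}\ne e_l$ and
$$\langle a_{e_l},x_l\rangle=0,\qquad\langle a_e,x_l\rangle\ge s_l/\Gamma\ \ (e\ne e_l),\qquad s_l\le\tau_l\le\Gamma s_l,\qquad\|x_l\|\le\Gamma s_l.$$

An orbit may be periodic. One extra coordinate turns it into a descent sequence.

**Lemma 3.2.** *Let a wall system with linearly independent normals and a constant $\Gamma$ be given. Then there are*

- *positive rational numbers $M,\underline c,\overline c,\bar s$ with $\underline c,\bar s\le1$,*
- *a rational linear isometric embedding $X\times\mathbb R\subseteq\mathbb R^n$, and*
- *a problem (P) with $m=1$ on a simplex, with minimum $0$ and $F(x,z)=-\langle g,x\rangle-Mz$,*

*with the following property. Take an orbit with constant $\Gamma$ and scales at most $\bar s$. Let $z_{l+1}=z_l+M\tau_l\rho_{e_l}$ and $\varphi_l=F(x_l,z_l)$, where $z_0$ is such that $0<\varphi_0\le1$. Then:*

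1. *$\underline c\,s_l\le\varphi_l-\varphi_{l+1}\le\overline c\,s_l$.*
2. *Let $0\le\epsilon<\min(\underline c\,s_l,\varphi_l)$. If $\varphi_{l+1}\ge0$, Algorithm 1 moves from $(x_l,z_l)$ to $(x_{l+1},z_{l+1})$. Otherwise it moves to the point between them where $F=0$.*
3. *Algorithm 1 stops at every feasible point with $F=0$.*

*Proof.* The space $X\times\mathbb R$ has an orthogonal rational basis, and every positive rational number is a sum of four rational squares. This gives the embedding.

Put $\hat g=(g,M)$, $\hat a_e=(a_e,0)$, $\hat d_e=\hat a_e+\rho_e\hat g$ and $F=-\langle\hat g,\cdot\rangle$. Choose $M$ so large that $\langle\hat d_e,\hat g\rangle=\langle d_e,g\rangle+\rho_eM^2>0$ for all $e$. Statement 1 follows.

If a wall $e$ occurs in an orbit, then $\langle d_e,a_e\rangle>0$, because its slack rises from zero. For every wall with $\langle d_e,a_e\rangle>0$, let $G_e=-\gamma_e\langle\hat a_e,\cdot\rangle$ with $\gamma_e$ as in Lemma 2.2. For any other wall use $\gamma_e=1$. Add the constraint $-F\le0$. When it is active, the convex hull of the gradients contains $0$, which proves statement 3.

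The gradients of these constraints are linearly independent. Add rational affine constraints until there are $n$ with independent gradients, and then the constraint $-\sum_jG_j-\text{const}\le0$. The feasible set is now a simplex. Choose the constant terms so that all added constraints are at most $-1$ on the bounded convex set $\{(x,z):\|x\|\le\Gamma,\ 0\le F\le1\}$.

After decreasing $\underline c$, only $G_{e_l}$ is active in the situation of statement 2. By Lemma 2.2 the direction is a positive multiple of $\hat d_{e_l}$. The ray in this direction is feasible until it reaches the wall $e_{l+1}$ or the hyperplane $F=0$, and no further. The corresponding step length is $O(s_l)$, so it is below $\beta_0$ if $\bar s$ is small. ∎

### 3.2 Registers

Let $Y=\mathbb R^{19}$ with standard basis $a_0,\dots,a_{18}$ and standard product $y\cdot y'$. The indices in $J=\{1,\dots,18\}$ will be walls of weight $1$. The index $0$ is not a wall. Put $u=\sum_{j=0}^{18}a_j$ and $g=\sum_{j=0}^{18}g_ja_j$, where
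$$g_0=-\tfrac83,\qquad g_1=g_3=\dots=g_{15}=-\tfrac23,\qquad g_2=g_4=\dots=g_{16}=1,\qquad g_{17}=-\tfrac35,\qquad g_{18}=-\tfrac25.$$
These numbers sum to $-1$. With $w_j=a_j-a_{j+1}$ for odd $j\le15$, define
$$r_1=w_1-w_3,\qquad r_2=w_5-w_7+w_9-w_{11},\qquad r_3=w_{13}-w_{15},\qquad V=\operatorname{span}(r_1,r_2,r_3).$$
We equip $Y$ with the inner product
$$\langle y,y'\rangle=y\cdot y'+\tfrac18\big((y\cdot r_1)(y'\cdot r_2)+(y\cdot r_2)(y'\cdot r_1)\big).$$
It differs from the standard one only on $\operatorname{span}(r_1,r_2)$, where its Gram matrix is $\left(\begin{smallmatrix}4&4\\4&8\end{smallmatrix}\right)$. So it is positive definite, and both products give the same complement $V^\perp$ and the same orthogonal projection $\Pi$ onto $V$. We will use the following facts.

- The vectors $u,g,a_0,a_{17},a_{18}$ lie in $V^\perp$.
- $\langle u,a_j\rangle=1$ and $\langle g,a_j\rangle=g_j$. Hence $\langle u,d_j\rangle=0$ for $d_j=a_j+g$.
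- $\|a_j\|=1$. For $j\ne k$ we have $\langle a_j,a_k\rangle=0$, unless one of the two vectors occurs in $r_1$ and the other in $r_2$. In that case the value is $\pm\frac18$.
- If $a_j$ occurs in $r_i$, then $\Pi a_j=\pm r_i/\|r_i\|^2$.

We store $\xi\in\mathbb R^3$ as
$$E\xi=\xi_1r_1+\xi_2(r_1-r_2)+\xi_3r_3.$$
The three vectors on the right are orthogonal and have length $2$. Moreover,
$$\langle a_1,E\xi\rangle=\xi_1,\qquad\langle a_{13},E\xi\rangle=\xi_3. \tag{1}$$

A *letter* is a pair $(j,k)$ with $j\in J$, $k\in J\cup\{0\}$ and $\langle a_j,a_k\rangle=0$. It acts on $Y$ by
$$T_{jk}y=y-\frac{\langle a_k,y\rangle}{g_k}\,d_j.$$
Since $\langle a_k,d_j\rangle=g_k$, this is the projection onto $a_k^\perp$ along $d_j$. The letter is *admissible* at $y$ if $\langle a_j,y\rangle=0$. A word *realizes* a linear map $L$ if, for every $\xi$, its letters applied from left to right are admissible in turn and take $E\xi$ to $EL\xi$.

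Let $\mathcal L$ be the group generated by the swap of $\xi_1$ and $\xi_2$ and by the diagonal matrices with entries $\pm2^k$, $k\in\mathbb Z$.

**Lemma 3.3.** *Every $L\in\mathcal L$ is realized by a word. The first letter can be prescribed to be $(17,1)$, $(17,13)$ or $(17,0)$, and each of $1,5,13$ can be required to be the first entry of a later letter.*

*Proof.* For odd $j\le15$ consider the words
$$W_j^+=(17,j)(j,17)(17,j+1)(j+1,0),\qquad W_j^-=(18,j+1)(j+1,18)(18,j)(j,0).$$
We follow $w_j=d_j-d_{j+1}$ in coordinates with respect to $d_j,d_{j+1}$ and $d_{17}$ or $d_{18}$, respectively. The slack of each of these three walls $k$ is its own coordinate plus $g_k$ times the sum of the coordinates. The product with $a_0$ is $g_0$ times that sum. This gives
$$\begin{aligned}
W_j^+:&\quad(1,-1,0)\to(1,-1,\tfrac32)\to(2,-1,\tfrac32)\to(2,-1,0)\to(2,-2,0),\\
W_j^-:&\quad(1,-1,0)\to(1,-1,1)\to(1,\tfrac12,1)\to(1,\tfrac12,0)\to(-\tfrac12,\tfrac12,0).
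\end{aligned}$$
All letters are admissible, and $w_j$ is multiplied by $2$ or by $-\frac12$. At a vector orthogonal to $a_0,a_j,a_{j+1},a_{17},a_{18}$, all these letters are admissible and act trivially.

If $w_j$ occurs in $r_i$, the last sentence applies to the other summands of $r_i$ and to all of $V\cap r_i^\perp$. Concatenating the words $W_j^+$, or the words $W_j^-$, over the summands of $r_i$ therefore multiplies $r_i$ by $2$ or $-\frac12$ and fixes $V\cap r_i^\perp$.

Products of $2$ and $-\frac12$ give all numbers $\pm2^k$, so the products of these six maps form a group. It contains the scalings of $\xi_1$ and $\xi_3$. It also contains the reflection along $r_2$, which is the swap. Hence it contains $\mathcal L$.

For the additional requirements, begin with the doubling of $r_1$, the doubling of $r_3$, or the letter $(17,0)$, which is admissible and trivial on $V$. Append the doublings of $r_1,r_2,r_3$. Then append a word that corrects the product to $L$. ∎

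### 3.3 Programs

Let $\mathcal A$ be the group of maps $\xi\mapsto L\xi+\zeta$ with $L\in\mathcal L$ and $\zeta\in\mathbb Q^3$. To keep the normals independent, our main instruction uses the same walls for both outcomes of its test. Only their order changes.

**Definition 3.4.** A *program* is a finite set of instructions acting on a vector $\xi\in\mathbb R^3$ and a scale $s>0$. Each instruction has a *test* $(i,\theta)$ with $i\in\{1,3\}$ and $\theta\in\mathbb Q$, and is of one of two types.

1. An *order instruction* has maps $A,B,C\in\mathcal A$, a *factor* $\omega\in\{\frac12,1\}$ and one successor. It replaces $\xi$ by $CBA\xi$ if $\xi_i<\theta$ and by $CAB\xi$ if $\xi_i>\theta$. It replaces $s$ by $\omega s$.
2. A *fork* leaves $(\xi,s)$ unchanged. It passes to its first successor if $\xi_i<\theta$ and to its second if $\xi_i>\theta$.

A run is *$R$-regular* if $\|\xi\|\le R$ and $|\xi_i-\theta|\ge1/R$ at the start of every instruction.

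**Lemma 3.5.** *For every program and every $R\ge1$ there are a wall system in a space $X\supseteq Y$ with the vector $g$ above, a constant $\Gamma$, and rational points $P_I\perp V$, one for each instruction $I$, such that every $R$-regular run is traced by an orbit with constant $\Gamma$ in the following sense.*

1. *When the run starts $I$ with $(\xi,s)$, the orbit is at $s(P_I+E\xi)$. It then takes between $1$ and $\Gamma$ steps, all of scale $s$, until the next instruction starts.*
2. *For an order instruction, the sum of $\tau_l\rho_{e_l}$ over these steps is $s\Theta_I$, where $\Theta_I>0$ is rational and independent of $\xi$.*

*Proof.* By homogeneity we may describe each instruction for $s=1$. We first prescribe a motion in $Y$, and then add coordinates and walls that enforce it. All parameters are rational.

**Step 1: A graph.** An order instruction gets three *paths*, named after its maps. The paths $A$ and $B$ have factor $1$ and lead back to the same instruction. The path $C$ has factor $\omega$ and leads to the successor. A fork gets two paths $A$ and $B$, each with the identity map and factor $1$. They lead to its first and second successor.

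For a path with map $\xi\mapsto L\xi+\zeta$ and factor $\omega$, choose a word realizing $\omega L$ as in Lemma 3.3. For $A$, the first letter is $(17,1)$ if $i=1$ and $(17,13)$ if $i=3$. For $B$ and $C$ it is $(17,0)$.

Each instruction has a *root* node, where its paths start. Each letter of a path contributes an *approach edge* into a new *bounce node*, followed by a *stop edge* into another new node. The paths of one instruction share their first approach edge and their first bounce node, and are otherwise disjoint. So they form a tree. From the *leaf* at the end of each path, a *return edge* goes to the root of the instruction to which the path leads.

**Step 2: The motion in $Y$.** The vectors $\xi$ with which a path can be entered lie in a bounded set, namely the ball of radius $R$ together with its images under the maps $A,B,AB,BA$. We write positions as $p+y$, where $p$ does not depend on $\xi$. At a root, $p=p_0:=\delta_0u$ and $y=E\xi$.

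Each letter $(j,k)$ of a path has parameters $\delta,\delta',\kappa$. Put $\lambda=\langle a_j,p+g\rangle+\delta$. The letter consists of three moves.

- *Approach.* Add $m_e+g$, where $m_e=\delta u-\lambda a_j$. Since the letter is admissible at $y$, the slack of wall $j$ becomes zero.
- *Bounce.* Add $\tau d_j$, where
$$\tau=\lambda+\kappa-\langle a_k,y\rangle/g_k. \tag{2}$$
The position becomes $p+\delta u+(1+\lambda+\kappa)g+\kappa a_j+T_{jk}y$.
- *Stop.* Add $m_e+g$, where now $m_e=\delta'u-g_ka_k$.

Here $e$ denotes the approach edge or the stop edge of the letter. The new $y$ is $T_{jk}y$, and the remaining terms form the new $p$.

For first letters, take $\kappa=0$ on the path $A$ and $\kappa=\frac32\theta$ on $B$ and $C$. The paths share $\delta$ and $\lambda$ there. By (1) and (2), the first bounces have durations
$$\tau_A=\lambda+\tfrac32\xi_i,\qquad\tau_B=\tau_C=\lambda+\tfrac32\theta. \tag{3}$$

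A letter changes $\Pi p$ by $\kappa\Pi a_j-g_k\Pi a_k$, whatever $\delta$ and $\delta'$ are. The vectors $\Pi a_1,\Pi a_5,\Pi a_{13}$ span $V$. So we can choose the remaining $\kappa$ such that $\Pi p=\omega E\zeta$ at the leaf. The position at the leaf is then
$$\tilde p+\omega E(L\xi+\zeta),\qquad\text{with }\tilde p\in V^\perp\text{ independent of }\xi. \tag{4}$$

Next choose $\delta_0$, and then the parameters $\delta,\delta'$ in the order in which they occur in each tree. As $\delta\to\infty$, we have $\tau=\delta+O(1)$. After the approach, every wall $j'\in J\setminus\{j\}$ has slack at least $\frac78\delta-O(1)$. After the bounce, every wall $j'\in J$ has slack $(1+g_{j'})\delta+O(1)\ge\frac13\delta-O(1)$. The stop adds $\delta'-O(1)$ to these slacks. With large parameters we therefore have $\tau\ge1$, and all slacks of walls in $J$ are at least $1$, except for the zero slack at the start of a bounce.

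Finally, add one large positive multiple of $a_0$ to all positions, including $p_0$ and the vectors $\tilde p$. This affects none of the above. Since $g_0<0$, it ensures
$$\langle g,q\rangle\le-1\quad\text{for every position }q. \tag{5}$$
The positions form a bounded set, which is fixed from now on.

The vector $y$ is always orthogonal to $u$. It is orthogonal to $a_j$ before the approach and to $a_k$ before the stop. Hence $\langle m_e,q\rangle$ has a value $\pi_e$ *independent of $\xi$* at the position $q$ where the move along $e$ starts. For a stop edge we also have
$$\langle m_e,d_j\rangle=-g_k^2. \tag{6}$$

**Step 3: Walls for approach and stop edges.** Let $X$ be the orthogonal sum of $Y$ and a space with an orthonormal basis consisting of a vector $h$, a vector $b_\nu$ for each node $\nu$, and two *flags* $f_A,f_B$ for each order instruction.

For the first stop edges of the paths $A,B,C$ of an order instruction, let $(f_e,c_e)$ be
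$$(f_A,1),\qquad(f_B,1),\qquad(-f_A-f_B,3),$$
respectively. For all other approach and stop edges, let $(f_e,c_e)=(0,1)$. Thus $A$ and $B$ set their flags, and $C$ clears both.

Let $K$ and $K'$ be large numbers, to be chosen in this order. Put $K_\nu=K'$ for leaves and $K_\nu=K$ for all other nodes. Put $H_\nu=K^2$ for roots. Along each approach or stop edge $e$ from $\nu$ to $\nu'$, define
$$H_{\nu'}=H_\nu+(c_eK^2-\pi_e)/H_\nu.$$
By induction over the trees, $H_\nu=K^2+O(1)$ as $K\to\infty$.

A *state* consists of a node $\mu$, a position $q$ occurring at that node, and a flag sum $f\in\{0,f_A,f_B,f_A+f_B\}$ of the current instruction. For a fork, $f=0$. We represent the state by
$$x(q,\mu,f)=q+H_\mu h+K_\mu b_\mu+Kf,$$
and we set $P_I=x(p_0,\text{root of }I,0)$. The edge $e$ from $\nu$ to $\nu'$ becomes a wall with
$$a_e=m_e+(H_{\nu'}-H_\nu)h+K_{\nu'}b_{\nu'}-Kb_\nu+Kf_e,\qquad\rho_e=1.$$
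Adding $d_e$ takes $x(q,\nu,f)$ to $x(q+m_e+g,\nu',f+f_e)$, as intended.

With square brackets denoting indicators, the slack of $e$ at any state $x(q,\mu,f)$ is
$$\langle m_e,q\rangle+(c_eK^2-\pi_e)\frac{H_\mu}{H_\nu}+K^2\langle f_e,f\rangle+K_{\nu'}^2[\mu=\nu']-K^2[\mu=\nu].$$
The number $o=c_e-1+\langle f_e,f\rangle$ is a nonnegative integer. Call $e$ *open* if $o=0$. The first stop edge of $A$ or $B$ in an order instruction is open exactly when its flag is not set. That of $C$ is open exactly when both flags are set. All other approach and stop edges are always open.

If $\mu\ne\nu$, the slack is at least $K^2-O(1)$, because $H_\mu/H_\nu=1+O(K^{-2})$. If $\mu=\nu$, it equals
$$\langle m_e,q\rangle-\pi_e+oK^2. \tag{7}$$
Fix $K$ so large that the slack is at least $1$ unless $\mu=\nu$ and $e$ is open. This choice does not depend on $K'$.

**Step 4: Walls for return edges.** Let $e$ go from a leaf $\nu$ to a root $\nu'$, with $\omega$ and $\tilde p$ as in (4). Define
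$$a_e=\omega\,x(p_0,\nu',0)-x(\tilde p,\nu,0)-\rho_eg.$$
For any $\rho_e$, adding $d_e$ takes $x(\tilde p+\omega E\xi',\nu,f)$ to $\omega\,x(p_0+E\xi',\nu',f)$. Here we use that $f=0$ on a path with $\omega\ne1$. The slack of $e$ at a state $x(q,\mu,f)$ is
$$\psi_e(q,\mu)-K'^2[\mu=\nu]-\rho_e\langle g,q\rangle,$$
where
$$\psi_e(q,\mu)=\langle\omega p_0-\tilde p,q\rangle+(\omega K^2-H_\nu)H_\mu+\omega K^2[\mu=\nu']$$
is bounded independently of $K'$.

At the leaf $\nu$ we have $q\in\tilde p+V$, while $p_0,\tilde p,g\in V^\perp$. So the slack vanishes at all states of this leaf if we put
$$\rho_e=\frac{K'^2-\psi_e(\tilde p,\nu)}{-\langle g,\tilde p\rangle}.$$
By (5), $\rho_e\to\infty$ as $K'\to\infty$. For large $K'$, again by (5), the slack is at least $1$ at all other states.

**Step 5: The orbit.** We check that each state reached lies on exactly one wall, and that the step from this wall leads to the next state.

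- At the source of an approach edge, that edge has slack zero by (7), and all other slacks are at least $1$. The same holds for the return edge at a leaf. In both cases the step has duration $1$.
- At the start of a bounce, wall $j$ has slack zero. The direction $d_j$ changes only $q$. By (6) and (7), the slack of an open stop edge at this node is $g_k^2$ times the time left until the end of its bounce (2). Initially this is at least $g_k^2$.
- The bounce ends when the first open stop edge reaches slack zero. The step along that edge has duration $1$.

Two stop edges at the current node are open only in the first bounce of an instruction. By (3), the path $A$ is then taken if $\xi_i<\theta$, and $B$ is taken if $\xi_i>\theta$. The other edge keeps a slack of at least $3g_k^2/(2R)$.

For a fork, this is the required behavior. For an order instruction, the motion returns to the root with one flag set. It then takes the other one of $A$ and $B$, and finally $C$. All requirements of Definition 3.1 hold with a uniform constant $\Gamma$, which proves statement 1.

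In an order instruction, each path is used exactly once. Along a path, $y$ changes in total by $\sum(\tau-\lambda-\kappa)d_j$, and this vector lies in $V$. Its product with $a_0$ gives $\sum(\tau-\lambda-\kappa)=0$. So the total duration of the bounces does not depend on $\xi$, which proves statement 2. ∎

To obtain a simplex, we restrict the shape of the program.

**Lemma 3.6.** *Suppose that the program has one of the following forms.*

1. *It is a cycle of order instructions with factor $1$.*
2. *It consists of a cycle and one further instruction $I_\infty$. The cycle contains one fork and otherwise order instructions, whose factors have product $\frac12$. The second successor of the fork is $I_\infty$, which is an order instruction with factor $1$ and is its own successor.*

*Call the cycle in case 1, or the loop at $I_\infty$ in case 2, the neutral cycle. If some $R$-regular run goes around the neutral cycle, then the normals in Lemma 3.5 are linearly independent.*

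*Proof.* Let $\sum_{j\in J}\alpha_ja_j+\sum_e\alpha_ea_e=0$, where $e$ runs over the edges. Let $\omega_e$ be the factor of its path for a return edge, and $1$ for all other edges. The $b_\nu$-component gives
$$\sum_{e\text{ leaving }\nu}\alpha_e=\sum_{e\text{ entering }\nu}\omega_e\alpha_e. \tag{8}$$
So $\alpha_e$ is constant along each path, from its first stop edge to its return edge. Call these constants $\alpha_A,\alpha_B,\alpha_C$. Let $\alpha_I$ be the sum of $\omega_e\alpha_e$ over the return edges by which $I$ is entered as a successor.

For an order instruction, the flag components give $\alpha_A=\alpha_B=\alpha_C$. Applying (8) to the root and to the first bounce node gives $\alpha_A+\alpha_B+\alpha_C=\alpha_I+\alpha_A+\alpha_B$. Hence the three paths have coefficient $\alpha_I$, and the shared approach edge has coefficient $3\alpha_I$. For a fork we obtain $\alpha_A+\alpha_B=\alpha_I$.

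In case 2, the definition of $\alpha_{I_\infty}$ now reads $\alpha_{I_\infty}=\alpha_{I_\infty}+\alpha_B$, where $B$ is the path from the fork. So $\alpha_B=0$. Going around the cycle that contains the fork gives $\alpha_I=\frac12\alpha_I$, so all coefficients on it vanish.

In both cases, then, $\alpha_e=\alpha N_e$ for some $\alpha$, where $N_e$ counts the uses of $e$ in one turn of the neutral cycle. The displacement of an orbit during such a turn lies in $V$. At scale $1$ this means
$$\sum_eN_ea_e+\Theta g\in\operatorname{span}\{a_j:j\in J\},$$
where $\Theta>0$ is the sum of the $\Theta_I$ over that cycle. Consequently $\langle a_0,\sum_eN_ea_e\rangle=-\Theta g_0\ne0$. The product of the original relation with $a_0$ now gives $\alpha=0$. Then all $\alpha_j$ vanish as well. ∎

### 3.4 Turing machines

Consider a Turing machine with states $0,\dots,Q-1$, alphabet $\{0,1\}$ and blank symbol $0$. In a final state, a step changes nothing. Let $Z$ be the state, let $\sigma_1,\sigma_2,\dots$ be the symbols from the head to the right, and let $\sigma'_1,\sigma'_2,\dots$ be those to its left. We encode this configuration by
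$$\xi=\Big(\sum_k3\sigma_k4^{-k},\ \sum_k3\sigma'_k4^{-k},\ 4Z\Big).$$
Each of the first two entries lies in $[0,\frac14]$ or $[\frac34,1]$, according to its first symbol. Writing $\sigma$ and moving the head replaces $(\xi_1,\xi_2)$ by
$$\Big(4\xi_1-3\sigma_1,\ \frac{\xi_2+3\sigma}4\Big)\quad\text{(right)},\qquad\Big(\frac{\xi_1+3\sigma'_1}4+\frac{3(\sigma-\sigma_1)}{16},\ 4\xi_2-3\sigma'_1\Big)\quad\text{(left)}. \tag{9}$$

**Lemma 3.7.** *There is a finite list of order instructions with factor $1$ that performs one step of the machine on every encoded configuration. It is $R$-regular for some $R$ that does not depend on the configuration.*

*Proof.* The entry $\xi_3$ will be an integer at the start of every instruction. So any $C\in\mathcal A$ can be applied unconditionally, using $A=B=\mathrm{id}$ and the test $(3,\frac12)$.

With $C=(BA)^{-1}$, an order instruction does nothing if $\xi_i<\theta$ and applies $A^{-1}B^{-1}AB$ if $\xi_i>\theta$. If $B=-\mathrm{id}$ and $A$ is the translation by $-\zeta/2$, this commutator is the translation by $\zeta$. If $B$ is the swap and $A=\operatorname{diag}(4^{\mp1},1,1)$, it is $\operatorname{diag}(4^{\pm1},4^{\mp1},1)$. We can therefore proceed as follows.

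1. If $\xi_1>\frac12$, add $2$ to $\xi_3$. Swap. If $\xi_1>\frac12$, add $1$ to $\xi_3$. Swap again. Now $\xi_3=4Z+2\sigma_1+\sigma'_1$.
2. For $k=4Q-1,\dots,0$ do the following if $\xi_3>k-\frac12$. Apply the map (9) that belongs to the code $k$, or the identity for a final state. Then add $4Z'-k-4Q$ to $\xi_3$, where $Z'$ is the next state for this code. This takes one conditional diagonal map and one conditional translation.
3. Add $4Q$ to $\xi_3$.

In part 2, the first test to succeed is the one with $k=\xi_3$. Afterwards $\xi_3\le-4$, so the tests for smaller $k$ fail. All values are uniformly bounded, and every test has a margin of at least $\frac14$. ∎

We can now prove the main results. Fix a machine $U$ with the single final state $Q-1$ whose halting problem is undecidable, for example a universal one.

**Theorem 3.8.** *There is a problem (P) with one linear objective and minimum $0$ on a simplex, and a computable map from inputs $w$ of $U$ to rational feasible points $x^w$ with $F(x^w)=1$, such that Algorithm 1 started at $x^w$ behaves as follows.*

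1. *If $U$ halts on $w$, then for $\epsilon=0$ the algorithm stops at a minimizer after finitely many iterations. It generates the same sequence for all sufficiently small $\epsilon>0$.*
2. *If $U$ does not halt on $w$, then for $\epsilon=0$ the sequence is infinite and converges to a point with $F\ge\frac12$. For $\epsilon>0$, the number of iterations tends to infinity as $\epsilon\to0$.*

*In particular, it is undecidable whether a given rational starting point leads to jamming for $\epsilon=0$. It is also undecidable whether the number of iterations stays bounded as $\epsilon\to0$.*

*Proof.* Form a cycle from the list in Lemma 3.7, an order instruction with identity maps and factor $\frac12$, and a fork with test $(3,4(Q-1)-\frac12)$. Let $I_\infty$ have identity maps. Both new order instructions use the test $(3,\frac12)$.

This program has the second form in Lemma 3.6. Its runs from encoded configurations are $R$-regular for one $R$, and such a run reaches $I_\infty$ if and only if the machine halts. Lemmas 3.5, 3.6 and 3.2 provide the problem (P).

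Let $N$ be the number of instructions. Fix a rational $s_0\in(0,\bar s]$ with $2\overline c\,\Gamma Ns_0\le\frac12$. Put $x^w=(s_0(P_I+E\xi),z_0)$, where $I$ is the first instruction, $\xi$ encodes the initial configuration, and $z_0$ is determined by $F(x^w)=1$. By Lemma 3.2, Algorithm 1 with $\epsilon=0$ follows the lifted orbit as long as $F>0$.

If $U$ halts, the scale is eventually constant. From then on $\varphi_l$ decreases by at least a fixed amount per step. So the algorithm reaches $F=0$ and stops.

If $U$ does not halt, the scale is halved in every turn of the cycle. Then $\sum_ls_l\le2\Gamma Ns_0$, and hence $\varphi_l\ge\frac12$ for all $l$. We have $x_l\to0$, and $\varphi_l$ is decreasing, so $z_l$ converges too. The limit has $F\ge\frac12$ and is not a minimizer.

Finally, at any finite set of points we have $I_\epsilon=I_0$ for all small $\epsilon>0$. Every finite initial part of the sequence for $\epsilon=0$ is therefore reproduced for small $\epsilon$. This gives the remaining claims. ∎

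For $\epsilon>0$ the algorithm stops by Lemma 2.1. The next theorem shows that the exponential cost of computing its output cannot be reduced to a polynomial one.

**Theorem 3.9.** *There is a problem (P) with one linear objective on a simplex, and a rational linear function $\chi$, for which the following problem is EXPTIME-complete under polynomial time many-one reductions. Given a rational feasible starting point and a rational $\epsilon\in(0,1]$ in binary, decide whether the output $x^*$ of Algorithm 1 satisfies $\chi(x^*)>0$.*

*The problem remains hard on inputs for which $x^*$ is an exact minimizer.*

*Proof.* Membership follows from Lemma 2.1.

For hardness, take a machine that decides an EXPTIME-complete language within $N=2^{\operatorname{poly}(|w|)}$ steps on input $w$. Let $0$ be its rejecting state. Close the list in Lemma 3.7 to a cycle. This program has the first form in Lemma 3.6, so we again obtain a problem on a simplex.

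At the start of each turn, the orbit is at a point $s(P_I+E\xi)$, and the product of this point with $g$ does not depend on $\xi$. By Lemma 3.5(2), each turn therefore lowers $F$ by exactly $s\Delta$, where $\Delta=M\sum_I\Theta_I$.

Given $w$, let $\xi$ encode the initial configuration and put
$$s=\min(\bar s,1/\Delta)/N,\qquad\epsilon=\underline c\,s/2.$$
Start at $(s(P_I+E\xi),z_0)$, with $z_0$ determined by $F=Ns\Delta\le1$. These data can be computed in polynomial time.

The lifted orbit reaches $F=0$ exactly at the end of turn $N$. At all earlier points, $F\ge\underline c\,s>\epsilon$. By Lemma 3.2, the algorithm follows the orbit and stops at the end of turn $N$.

The $X$-component of the output is $s(P_I+E\xi')$, where $\xi'$ encodes the final configuration. With $\chi=\langle r_3,\cdot\rangle$ we obtain $\chi(x^*)=4s\xi'_3$. This is positive if and only if $w$ is accepted. ∎

By the time hierarchy theorem, no polynomial time algorithm solves this prediction problem.

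**Remark 3.10.** Both theorems extend to every $m\ge1$. Add rational linear objectives $F_i$ whose gradients are sufficiently close to $2\nabla F$. Each of the finitely many solutions $v$ of (SP1) then satisfies $\nabla F_i\,v\le\nabla F\,v$, so no iterate changes. The minimizers of $F$ are Pareto critical. The limit in Theorem 3.8(2) is not, because the segment from it to a minimizer of $F$ decreases every objective.

**Remark 3.11.** On a simplex, the gradients of the constraints in $I_0(x)$ are linearly independent at every feasible point. Our problems thus satisfy all the assumptions (A1)–(A5) of [GPD17]. The theorems also apply to Algorithm 3 of that paper (Strategy 2) when its parameter $\eta$ exceeds $\frac12\|\nabla F\|^2$, since it then takes only steps of Strategy 1.

## 4 An example

The simplices above have very high dimension. The two regimes used in the proofs, shrinking and constant scale, already occur in $\mathbb R^3$. For $\gamma>0$ consider
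$$\min\ 2x_1+2x_2+x_3\quad\text{s.t.}\quad-\gamma x_1\le0,\quad-\gamma x_2\le0,\quad-x_3\le0,\quad x_1+x_2+x_3-6\le0,$$
and let $\beta_0=5$. The feasible set does not depend on $\gamma$, and the only minimizer is the origin. By Lemma 2.2, if only the first constraint is active, the direction is a positive multiple of $(2\omega,-2,-1)$ with $\omega=5/(4+2\gamma)$. The second constraint is symmetric. In the two cases below, the iteration is therefore
$$(0,s,z)\mapsto(\omega s,\,0,\,z-\tfrac s2)\mapsto(0,\,\omega^2s,\,z-\tfrac s2-\tfrac{\omega s}2)\mapsto\cdots$$
for as long as only one constraint is active.

For $\gamma=1$ we have $\omega=\frac56$. With $\epsilon=0$, the sequence from $(0,1,4)$ converges to $(0,0,1)$, so it jams.

For $\gamma=\frac12$ we have $\omega=1$. With $0<\epsilon\le\frac14$, the sequence from $(0,4\epsilon,4)$ keeps its amplitude and lowers $x_3$ by $2\epsilon$ per iteration. So the order $1/\epsilon$ in Lemma 2.1 is attained.

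In Theorem 3.8, the sequence is in the first regime while the machine runs, and it passes to the second if the machine halts.

## 5 Conclusion and future work

### 5.1 Conclusion

Treating active inequalities as additional objectives produces a dynamical system that can simulate any Turing machine. This requires neither nonlinearity, nor degenerate constraints, nor conflicting objectives. As a result, no algorithm can recognize the starting points at which the active set tolerance may be omitted. With a positive tolerance the method stops, but predicting which minimizer it selects is EXPTIME-complete.

### 5.2 Future work

- We have not tried to keep the dimension small. What is the least dimension in which jamming is undecidable?
- The simulation uses exact arithmetic and starting points in a set of measure zero. Is the volume of the set of jamming starting points computable?
- The proof needs steps that end on the boundary. It is open whether Theorem 3.9 holds for pure backtracking.
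- Remark 3.11 covers Strategy 2 only when it never slides along the boundary. Its computational power for small $\eta$ and nonlinear objectives remains to be determined.
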